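# Sparsity before Quantization: Sharp Bounds and Optimality from Tensors to Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed neural networks are often both pruned and quantized, and the order of the two operations affects the result. Harma et al. (2025) proved that magnitude pruning followed by max-scaled quantization has no larger $L_1$ error on a block than the reverse order, and they bounded the additional error of the reverse order. We strengthen these results at three levels. On a block, pruning first gives a best sparse vector on the quantization grid, simultaneously in every symmetric norm. We determine the best constant in the additional-error bound for every $L_p$ norm, and the exact worst-case ratio between the orders, which is $1+\sqrt2$ in $L_2$. For dot products with quantized activations, pruning first has no larger expected loss for every submodular loss, provided that one operand has a symmetric distribution. For wide random ReLU networks of any depth, it has strictly smaller mean-square error at every layer and strictly smaller output cross-entropy, at every bit-width.

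## 1 Introduction

Sparsity and quantization reduce the cost of serving a deep network by removing weights and by storing the remaining ones in fewer bits. A pipeline that uses both must choose between sparsity first (S→Q) and quantization first (Q→S). The choice matters because rounding can make different weights equal, after which pruning cannot tell which one was larger.

Harma et al. (2025) identified this mechanism for magnitude-based N:M sparsity $s$ and max-scaled block-wise quantization $q$. Write $\varepsilon_f(\mathbf x)=\mathbf x-f(\mathbf x)$ for the error of a transformation $f$ on a block of $n$ numbers. Their Theorems 3.5–3.7 show that the error of S→Q is at most the sum of the two individual errors, that Q→S can exceed this sum, and that

$$\|\varepsilon_{s\circ q}(\mathbf x)\|_p\le\|\varepsilon_q(\mathbf x)\|_p+\|\varepsilon_s(\mathbf x)\|_p+2\cdot step\cdot\Big(\frac{M-N}{M}\,n\Big)^{1/p}.\tag{1}$$

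Here $step$ bounds the rounding error of one element, and the case $p>1$ is their Theorem J.1.

Three questions remain. First, how large can the additional error really be? Second, their direct comparison of the two orders (Theorem J.2) concerns only the $L_1$ norm. Does it hold in other norms, and against other compression procedures? Third, does the advantage survive in what the network computes? They support this informally for dot products and experimentally for networks. Our contributions answer these questions.

- **Sharp tensor-level bounds.** We replace the constant $2$ in (1) by the best possible one, $(1+3^p)^{1/p}-2^{1/p}-1\le1$, and we replace $M-N$ by $\min(N,M-N)$. We prove that S→Q is optimal among all sparse vectors on the grid, in every symmetric norm. We also find the exact approximation ratios of both orders for mixed scales and activation-aware scores.
- **The optimal order for dot products.** If either operand has a symmetric distribution, S→Q is at least as good as Q→S for every submodular loss. This includes all convex functions of the error, binary cross-entropy and the probability of a sign flip.
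- **The optimal order for deep networks.** In wide random ReLU networks with quantized activations, S→Q is strictly better at every layer and in output cross-entropy. The proof assumes neither small errors nor independence between the errors of different layers.

## 2 Related work

**Quantization.** Soloveychik et al. (2022) bound dot-product errors of block formats, and Kuzmin et al. (2023) compare the errors of quantization and pruning used separately. Guo (2026) studies error compensation and shows that a layer-wise improvement need not improve the network output. Network-level claims therefore need their own proof.

**Sparsity.** Keeping the largest entries gives a best sparse approximation. Beck and Hallak (2016) extend this principle to Euclidean projections onto sparse symmetric sets. The Euclidean case of Theorem 3.3 follows the same principle, and we do not claim it as new. Shen and Li (2018) find the tight constant for thresholding a perturbed sparse vector. We instead compare two compressions of a dense vector.

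**Combining sparsity and quantization.** Our starting point is Harma et al. (2025), from whom we take the model, the collision mechanism and the idea of exchanging two colliding entries. Their subadditivity bound for S→Q also appears in DPQ-HD (2025). Zhang and Saab (2025) give error bounds for a stochastic framework covering both operations. Kim et al. (2026) study the order of general compression methods and propose applying the weaker one first. Their theory assumes that layer errors do not influence each other and that the performance loss is proportional to the sum of squared layer errors. We treat a narrower class of methods without these assumptions.

**Proof techniques.** We use weak majorization (Marshall et al., 2011) and the transposition argument for arrangement increasing functions (Hollander et al., 1977; Boland et al., 1988). The network analysis uses the covariance recursion of wide random networks (Neal, 1996; Poole et al., 2016) and Gaussian comparison (Slepian, 1962).

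## 3 Optimal order of sparsity and quantization

Vectors are divided into quantization blocks of $n$ entries, and each block is divided into sparsity groups of $M$ entries. We fix $1\le N<M$. Unstructured sparsity within a block is the case $M=n$.

**Definition 3.1 (Max-scaled block-wise quantization).** A format assigns to each $scale>0$ a closed discrete grid $\mathcal G\subset\mathbb R$ with $0\in\mathcal G=-\mathcal G$. On a block $\mathbf x\neq0$, the map $q$ takes $scale=\|\mathbf x\|_\infty$ and rounds each entry to a nearest grid point. Midpoints follow a fixed rule that commutes with a change of sign, and $q(0)=0$. We put
$$step=\max_{|t|\le scale}\operatorname{dist}(t,\mathcal G).$$

This covers integer and floating-point grids. As in Harma et al., INT$m$ rounds to multiples of $scale/(2^{m-1}-1)$, and HBFP$m$ rounds to multiples of $2^{\lceil\log_2 scale\rceil-m+1}$. They define $step$ by a supremum over all blocks. Evaluating it at the scale of the given block only strengthens our upper bounds.

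**Definition 3.2 (Magnitude-based sparsity).** A *mask* is a set $I$ containing exactly $N$ indices from each group. The vector $\mathbf x_I$ equals $\mathbf x$ on $I$ and zero elsewhere. We set $s(\mathbf x)=\mathbf x_I$, where $I$ selects $N$ entries of largest magnitude in each group. Ties are broken arbitrarily unless stated otherwise.

Let $\Gamma$ be the finite group generated by sign changes of coordinates and permutations within groups. All proofs are in Appendix A.

### 3.1 Tensor-level analysis

We first compare S→Q with every procedure that uses the same grid.

**Theorem 3.3.** Let $\mathbf x$ be a block with grid $\mathcal G$. Let $\Phi:\mathbb R^n\to\mathbb R$ be convex and $\Gamma$-invariant, for example a symmetric norm. Every $\mathbf z\in\mathcal G^n$ with at most $N$ nonzero entries per group satisfies
$$\Phi(\varepsilon_{q\circ s}(\mathbf x))\le\Phi(\mathbf x-\mathbf z).$$

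The choice $\Phi=\|\cdot\|_1$, $\mathbf z=s(q(\mathbf x))$ is Theorem J.2 of Harma et al. The idea is that exchanging a kept entry for a larger one increases neither the maximum nor the sum of the two affected errors.

To quantify the cost of the other order, define for $1\le p\le\infty$
$$\kappa_p=\|(1,3)\|_p-\|(1,1)\|_p-1,\qquad \Lambda_p=\max_{0\le t\le1}\frac{\|(1,2+t)\|_p}{\|(1,t)\|_p}.$$
We have $0<\kappa_p\le1$. The main values are:

| $p$ | $1$ | $2$ | $\infty$ |
|---|---|---|---|
| $\kappa_p$ | $1$ | $\sqrt{10}-\sqrt2-1\approx0.748$ | $1$ |
| $\Lambda_p$ | $3$ | $1+\sqrt2$ | $3$ |

**Theorem 3.4.** Let $r=n\min(N,M-N)/M$. For every block $\mathbf x$ and every $p\in[1,\infty]$,
$$\|\varepsilon_{s\circ q}(\mathbf x)\|_p\le\|\varepsilon_q(\mathbf x)\|_p+\|\varepsilon_s(\mathbf x)\|_p+\kappa_p\cdot step\cdot r^{1/p},\tag{2}$$
$$\|\varepsilon_{q\circ s}(\mathbf x)\|_p\le\|\varepsilon_{s\circ q}(\mathbf x)\|_p\le\Lambda_p\|\varepsilon_{q\circ s}(\mathbf x)\|_p.\tag{3}$$
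Both constants are best possible. Specifically, take INT$m$ with $m\ge3$, any $n\ge2M$ and any deterministic tie rule. Then the additional error in (2) can approach $\kappa_p\cdot step\cdot(r-1)^{1/p}$, and the ratio in (3) can approach $\Lambda_p$.

For example, (2) reduces the last term of (1) by a factor of about $2.67$ for 2:4 sparsity in $L_2$, and by a factor of $6$ for 1:4 sparsity in $L_1$.

Tensor-wide pruning compares entries with different scales, and Wanda (Sun et al., 2024) multiplies magnitudes by activation norms. The next theorem covers both when the grids are held fixed.

**Theorem 3.5.** Give each coordinate a fixed closed discrete grid $\mathcal G_i\ni0$ and an importance $\lambda_i>0$, and let $q$ round to nearest in these grids. Let the masks $I$ and $J$ select the largest scores $\lambda_i|x_i|$ and $\lambda_i|q(\mathbf x)_i|$, respectively. For a mask $T$, put $\operatorname{Err}(T)=\|\operatorname{diag}(\lambda)(\mathbf x-q(\mathbf x)_T)\|_p$. Then
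$$\operatorname{Err}(I)\le2^{1/p}\min_T\operatorname{Err}(T),\qquad \operatorname{Err}(J)\le\Lambda_p\min_T\operatorname{Err}(T).$$
Both constants are best possible. Moreover, $\operatorname{Err}(I)/\operatorname{Err}(J)$ can approach $2^{1/p}$ even when all $\lambda_i=1$.

Thus Q→S can win when a sparsity group spans several scales, but only by the factor $2^{1/p}$.

Collisions become rare as the bit-width grows. Their cost nevertheless remains comparable to the rounding noise itself.

**Theorem 3.6.** Let a block have independent entries uniform on $[-1,1]$. Use INT$m$ with grid spacing $\Delta$, break ties uniformly at random, and assume $N\ge2$. With $k=nN/M$, as $m\to\infty$,
$$\mathbb E\|\varepsilon_{q\circ s}\|_2^2-\mathbb E\|\varepsilon_s\|_2^2=\big(k-1+o(1)\big)\frac{\mathbb E\Delta^2}{12},$$
$$\mathbb E\|\varepsilon_{s\circ q}\|_2^2-\mathbb E\|\varepsilon_s\|_2^2=\big(k-1+2(n-k)+o(1)\big)\frac{\mathbb E\Delta^2}{12}.$$

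For 2:4 sparsity and large blocks, Q→S therefore roughly triples the squared error that quantization adds to pruning.

### 3.2 Dot-product-level analysis

Let $\mathbf x$ be an activation vector and $\mathbf w$ a weight vector, each consisting of any number of blocks. Activations are quantized, possibly in a different format. Weights undergo $c\in\{q\circ s,\,s\circ q\}$.

No comparison holds for all inputs. If $\mathbf x$ is a coordinate vector, the better order is the one that keeps the corresponding weight. We therefore average under **either** of two assumptions.

- **(W)** The vector $\mathbf x$ is arbitrary and fixed, the law of $\mathbf w$ is $\Gamma$-invariant, and ties are broken uniformly at random, independently across groups.
- **(X)** The vector $\mathbf w$ and the tie-breaking are arbitrary and fixed, and the law of $\mathbf x$ is $\Gamma$-invariant.

Assumption (W) covers i.i.d. symmetric weights and permits arbitrary activation outliers. Assumption (X) permits trained weights.

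**Definition 3.7 (Submodular loss).** A measurable loss $\psi(t,u)$ of an exact output $t$ and a compressed output $u$ is *submodular* if
$$\psi(t,u)+\psi(t',u')\le\psi(t,u')+\psi(t',u)\qquad\text{whenever } t\ge t',\ u\ge u'.$$

Examples are $f(\varphi(t)-\varphi(u))$ with $f$ convex and $\varphi$ nondecreasing. These include $|t-u|^p$ for $p\ge1$, errors measured after a ReLU, and the indicator of a sign flip. The binary cross-entropy $\log(1+e^u)-u/(1+e^{-t})$ is also submodular.

**Theorem 3.8.** Assume (W) or (X). For every submodular loss $\psi$ that is nonnegative or for which both sides are integrable,
$$\mathbb E\,\psi\big(\langle\mathbf x,\mathbf w\rangle,\langle q(\mathbf x),q(s(\mathbf w))\rangle\big)\le\mathbb E\,\psi\big(\langle\mathbf x,\mathbf w\rangle,\langle q(\mathbf x),s(q(\mathbf w))\rangle\big).$$

Taking $\psi(t,u)=\pm f(u)$ with $f$ bounded shows that the two compressed outputs have the same distribution. The orders differ only in how closely this output follows the exact one.

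Theorem 3.10 of Harma et al. shows that, on individual dot products, both orders can exceed the sum of the separate errors. Averaging distinguishes them. Define
$$\varepsilon^D_s=\langle\mathbf x,\mathbf w-s(\mathbf w)\rangle,\qquad \varepsilon^D_f=\langle\mathbf x,\mathbf w\rangle-\langle q(\mathbf x),f(\mathbf w)\rangle\quad\text{for } f\in\{q,\,q\circ s,\,s\circ q\}.$$

**Theorem 3.9.** Assume (W) or (X). For $1\le p<\infty$,
$$(\mathbb E|\varepsilon^D_{q\circ s}|^p)^{1/p}\le(\mathbb E|\varepsilon^D_s|^p)^{1/p}+(\mathbb E|\varepsilon^D_q|^p)^{1/p}.$$
The same inequality for $s\circ q$ can fail under (X) with $p=2$.

### 3.3 Network-level analysis

Fix a depth $L\ge2$, an input $\mathbf x\in\mathbb R^{d_0}\setminus\{0\}$ and an output dimension $d_L\ge2$. All hidden layers have width $d$, and $n$ divides $d_0$ and $d$. The entries of $W^1,\dots,W^L$ are i.i.d. from a fixed symmetric atomless law with finite fourth moment. With $\sigma(t)=\max(t,0)$, the dense and compressed networks are
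$$\mathbf z^1=\frac{W^1\mathbf x}{\sqrt{d_0}},\quad \mathbf z^{l+1}=\frac{W^{l+1}\sigma(\mathbf z^l)}{\sqrt d},\qquad \hat{\mathbf z}^1=\frac{c(W^1)\,q(\mathbf x)}{\sqrt{d_0}},\quad \hat{\mathbf z}^{l+1}=\frac{c(W^{l+1})\,q(\sigma(\hat{\mathbf z}^l))}{\sqrt d}.$$
The map $c$ acts on rows. Ties are broken uniformly and independently.

**Theorem 3.10.** Let $q$ be INT$m$ or HBFP$m$ with any $m\ge2$. The limits
$$\operatorname{MSE}_l(c)=\lim_{d\to\infty}\mathbb E(z^l_1-\hat z^l_1)^2,\qquad \operatorname{CE}(c)=\lim_{d\to\infty}\mathbb E\Big[-\sum_j\operatorname{softmax}(\mathbf z^L)_j\log\operatorname{softmax}(\hat{\mathbf z}^L)_j\Big]$$
exist, and
$$\operatorname{MSE}_l(q\circ s)<\operatorname{MSE}_l(s\circ q)\quad(1\le l\le L),\qquad \operatorname{CE}(q\circ s)<\operatorname{CE}(s\circ q).$$
In particular, the corresponding strict inequalities hold at all sufficiently large widths.

The proof shows that the two compressed networks have the same limiting marginal distributions, while S→Q has the larger covariance with the dense network. Theorem 3.8 starts an induction over the layers, and monotonicity carries the advantage forward.

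## 4 Discussion

When each sparsity group lies within one quantization block, Theorem 3.3 shows that no joint search over masks and roundings can improve on S→Q in a symmetric norm. Further gains require a different grid or a different objective. Theorem 3.10 proves, in a random model, the layer-by-layer ordering that Harma et al. observed in their Section 4.3. In this model, quantizing first is never preferable, however weak the quantizer is.

The results have limits. The network theorem concerns random weights and large width, so it does not predict the perplexity gap of a trained transformer. We do not analyze fine-tuning or methods that update the surviving weights, such as SparseGPT and GPTQ. We report no experiments.

## 5 Conclusion

We determined the best constants for the error of quantizing before pruning, and proved that pruning first is optimal on a block in every symmetric norm. The advantage extends to every submodular loss of a dot product under a symmetry assumption. In wide random ReLU networks it is strict at every depth.

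## Appendix A: Proofs

On a fixed grid, rounding is odd and nondecreasing. Since zero is a grid point,
$$|x_i-q(\mathbf x)_i|\le|x_i|,\qquad |q(\mathbf x)_i|\le2|x_i|.\tag{4}$$
Also $q(g\mathbf x)=g\,q(\mathbf x)$ for $g\in\Gamma$. Given two masks $I$ and $J$, we match $I\setminus J$ bijectively with $J\setminus I$ inside each group, and call the matched indices *pairs*. Norm inequalities are proved for finite $p$, and $p=\infty$ follows by taking limits.

The following observation is due to Harma et al.

**Lemma A.1.** Let $I$ and $J$ be the masks chosen by $s$ for $\mathbf x$ and $q(\mathbf x)$. Then $q(s(\mathbf x))=q(\mathbf x)_I$ and $s(q(\mathbf x))=q(\mathbf x)_J$. Each pair $i\in I\setminus J$, $j\in J\setminus I$ satisfies
$$b:=|x_i|\ \ge\ a:=|x_j|,\qquad |q(\mathbf x)_i|=|q(\mathbf x)_j|=:y.$$

*Proof.* Pruning preserves the largest magnitude in each block, and hence its grid. The choice of $I$ gives $b\ge a$, so $|q(\mathbf x)_i|\ge|q(\mathbf x)_j|$. The choice of $J$ gives the reverse inequality. ∎

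### Proof of Theorem 3.3

The function $e(t)=\operatorname{dist}(t,\mathcal G)$ is even and 1-Lipschitz, and $e(t)\le|t|$. For a mask $T$, let $v^T_i=e(x_i)$ on $T$ and $v^T_i=|x_i|$ elsewhere. Then $\Phi(\varepsilon_{q\circ s}(\mathbf x))=\Phi(v^I)$.

A convex sign-invariant function is nondecreasing in the absolute value of each coordinate. Hence, if $T$ contains the support of $\mathbf z$, then $\Phi(\mathbf x-\mathbf z)\ge\Phi(v^T)$.

Take a pair $i\in I\setminus T$, $j\in T\setminus I$, and write $b=|x_i|\ge a=|x_j|$. Replacing $j$ by $i$ in $T$ changes these two coordinates of $v^T$ from $(b,e(a))$ to $(e(b),a)$. We have
$$\max(e(b),a)\le b,\qquad e(b)+a\le b+e(a).$$
Since $b\ge e(a)\ge0$, the convex hull of the signed permutations of $(b,e(a))$ is
$$\{(u,v):\ |u|,|v|\le b,\ |u|+|v|\le b+e(a)\}.$$
It contains $(e(b),a)$. By convexity and invariance, the replacement does not increase $\Phi$. Replacing all pairs gives $\Phi(v^I)\le\Phi(v^T)$. ∎

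### Proof of Theorem 3.4

**A scalar inequality.** For $\alpha,\beta\ge0$, put
$$F(\alpha,\beta)=\|(\alpha,2\alpha+\beta)\|_p-\|(\alpha,\beta)\|_p-\alpha.$$
We claim that
$$F(\alpha,\beta)\le F(step,step)=\kappa_p\cdot step\qquad(0\le\alpha,\beta\le step).\tag{5}$$
By continuity, assume $\alpha,\beta>0$. The function $\phi(t)=(t/\|(\alpha,t)\|_p)^{p-1}$ is nondecreasing, so $\partial_\beta F=\phi(2\alpha+\beta)-\phi(\beta)\ge0$.

Now suppose $\alpha\le\beta$, and let $(u,v)$ be $(\alpha,2\alpha+\beta)$ normalized to unit $L_p$ norm. Then
$$\partial_\alpha F=\big(u^{p-1}+v^{p-1}-1\big)+\Big(v^{p-1}-\big(\alpha/\|(\alpha,\beta)\|_p\big)^{p-1}\Big).$$
The first bracket is nonnegative because $u^p+v^p=1$. The second is nonnegative because $v\ge2^{-1/p}\ge\alpha/\|(\alpha,\beta)\|_p$. Raising first $\beta$ and then $\alpha$ to $step$ proves (5).

**Proof of (2).** Take a pair from Lemma A.1, and set $\alpha=|a-y|$ and $\beta=|b-y|$. On this pair, the norms of $\varepsilon_{s\circ q}$, $\varepsilon_q$ and $\varepsilon_s$ are $\|(\alpha,b)\|_p$, $\|(\alpha,\beta)\|_p$ and $a$. Since $\alpha\le a$ and $b\le a+\alpha+\beta$, inequality (5) gives
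$$\|(\alpha,b)\|_p\le\|(\alpha,2\alpha+\beta)\|_p+(a-\alpha)\le\|(\alpha,\beta)\|_p+a+\kappa_p\cdot step.$$
At an unpaired index, $\varepsilon_{s\circ q}$ equals either $\varepsilon_q$ or $\varepsilon_s$. There are at most $r$ pairs. Minkowski's inequality over the partition into pairs and single indices yields (2).

**Proof of (3).** The left inequality follows from Theorem 3.3. For the right one, note that
$$\|(a,2a+\beta)\|_p\le\Lambda_p\|(a,\beta)\|_p\qquad(a,\beta\ge0).\tag{6}$$
For $\beta\le a$, this is the definition of $\Lambda_p$. For $\beta>a$, it follows from that case and the coordinatewise bound $(a,2a+\beta)\le(\beta,2\beta+a)$.

On a pair, the error magnitudes of Q→S are $(\alpha,b)\le(a,2a+\beta)$, and those of S→Q are $(a,\beta)$. Elsewhere the errors agree. Summing $p$-th powers proves (3).

**Sharpness.** Let $R=2^{m-1}-1\ge3$. Set $k_h=\min(N,M-N)$ for every group $h$, and then decrease $k_1$ by one. Thus $\sum_hk_h=r-1\ge1$. Let $\mathbf v$ have, in group $h$, exactly $N-k_h$ entries equal to $R$, exactly $2k_h$ ones, and $M-N-k_h$ zeros. On input $\mathbf v$, the tie rule keeps $k_h$ of the ones in group $h$.

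Form $\mathbf x$ by replacing the kept ones by $a\in(\frac12,1)$ and the other ones by $b\in(a,\frac32)$. The scale is $R$, so $step=\frac12$ and $q(\mathbf x)=\mathbf v$. After division by $(r-1)^{1/p}$, the norms of $\varepsilon_{s\circ q}$, $\varepsilon_q$, $\varepsilon_s$ and $\varepsilon_{q\circ s}$ are, respectively,
$$\|(1-a,b)\|_p,\qquad \|(1-a,b-1)\|_p,\qquad a,\qquad \|(a,b-1)\|_p.$$
Let $a\to\frac12$. Taking $b\to\frac32$ gives the claimed additional error. Taking $b\to1+t/2$, where $t$ attains the maximum defining $\Lambda_p$, gives the claimed ratio. ∎

### Proof of Theorem 3.5

Write $X_i=\lambda_i|x_i|$, $Y_i=\lambda_i|q(\mathbf x)_i|$ and $E_i=\lambda_i|x_i-q(\mathbf x)_i|$. By (4), $E_i\le X_i$ and $Y_i\le2X_i$. A mask incurs $E_i$ at a kept index and $X_i$ at a pruned index. Let $T$ be any mask.

On a pair $i\in I\setminus T$, $j\in T\setminus I$, the mask $I$ incurs $E_i$ and $X_j$. Both are at most $X_i$, which $T$ incurs. Summing $p$-th powers gives $\operatorname{Err}(I)^p\le2\operatorname{Err}(T)^p$.

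On a pair $j\in J\setminus T$, $i\in T\setminus J$, we have
$$X_i\le Y_i+E_i\le Y_j+E_i\le2X_j+E_i.$$
Thus $J$ incurs $(E_j,X_i)\le(X_j,2X_j+E_i)$, while $T$ incurs $(X_j,E_i)$. Inequality (6) gives $\operatorname{Err}(J)\le\Lambda_p\operatorname{Err}(T)$. This is sharp by Theorem 3.4.

For the remaining claims, take the two INT$m$ blocks $(4R,1+\eta)$ and $(1,0)$, with $R=2^{m-1}-1$ and $0<\eta<1$. Prune them as one 2:4 group, with all $\lambda_i=1$. Then $q(\mathbf x)=(4R,0,1,0)$, $I=\{1,2\}$ and $J=\{1,3\}$. Hence $\operatorname{Err}(I)=\|(1+\eta,1)\|_p$ and $\operatorname{Err}(J)=1+\eta$. Let $\eta\to0$. ∎

### Proof of Theorem 3.6

Condition on the position and magnitude of the largest entry, and rescale that magnitude to $1$. This entry is represented exactly. The other magnitudes, which we call *free*, are independent and uniform on $[0,1]$. By homogeneity it suffices to work in this normalization.

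S→Q keeps $k-1$ free entries. Each is an order statistic with a polynomial density. Approximating that density by a constant on each rounding cell gives mean-square rounding error $\Delta^2/12+O(\Delta^3)$. This proves the first formula.

By Lemma A.1, each pair increases the squared error of Q→S over that of S→Q by
$$(a-y)^2+b^2-a^2-(b-y)^2=2y(b-a)=O(\Delta).$$
Consider one group, in which S→Q keeps $N'$ of the $M'$ free entries. Here $(N',M')$ is $(N,M)$ or $(N-1,M-1)$. The event that three free entries share a cell, or that two share one of the two end cells, has probability $O(\Delta^2)$. It therefore contributes $O(\Delta^3)$.

Outside this event, Q→S keeps the block maximum, because $N\ge2$. The masks can differ only if the $N'$-th largest free entry $b$ and the next one $a$ share a cell, and then they differ with probability $\frac12$. The joint density of these order statistics is
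$$f(a,b)=\frac{M'!}{(N'-1)!\,(M'-N'-1)!}\,a^{M'-N'-1}(1-b)^{N'-1},\qquad a<b.$$
The integral of $b-a$ over $a<b$ in a cell of length $\Delta$ is $\Delta^3/6$. Summing over cells, the expected increase in this group is
$$\frac{\Delta^2}{6}\int_0^1t\,f(t,t)\,dt+O(\Delta^3)=\frac{(M-N)\Delta^2}{6}+O(\Delta^3),$$
where we used the beta integral and $M'-N'=M-N$. Summing over the $n/M$ groups gives the second formula. ∎

### Proof of Theorem 3.8

**Symmetrization.** Both expectations are unchanged if $\mathbf x$ is replaced by $g\mathbf x$, with $g$ independent and uniform in $\Gamma$. Under (X), this is the assumption. Under (W), uniform tie-breaking ensures that $(g^{-1}\mathbf w,g^{-1}c(\mathbf w))$ has the law of $(\mathbf w,c(\mathbf w))$, and we move $g$ across the inner products.

It therefore suffices to fix $\mathbf x$, $\mathbf w$ and the masks $I,J$ of Lemma A.1 for $\mathbf w$, and to prove $S(I)\le S(J)$, where
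$$S(T)=\sum_{g\in\Gamma}\psi\big(\langle g\mathbf x,\mathbf w\rangle,\langle q(g\mathbf x),q(\mathbf w)_T\rangle\big).$$
Absorbing the signs of $\mathbf w$ into $g$, we may assume $\mathbf w\ge0$.

**One exchange.** Take a pair $(i,j)$, so that $w_i\ge w_j$ and $q(\mathbf w)_i=q(\mathbf w)_j=y\ge0$. Let $T$ be a mask containing $j$ but not $i$, and let $T'=T\cup\{i\}\setminus\{j\}$. We show $S(T')\le S(T)$.

Let $\pi$ transpose $i$ and $j$, and partition $\Gamma$ into the sets $\{g,\pi g\}$. In each set, name the elements so that $\mathbf v=g\mathbf x$ has $v_i\ge v_j$. These entries share a block, so $q(\mathbf v)_i\ge q(\mathbf v)_j$. The exact outputs $t=\langle\mathbf v,\mathbf w\rangle$ and $t'=\langle\pi\mathbf v,\mathbf w\rangle$ satisfy
$$t-t'=(v_i-v_j)(w_i-w_j)\ge0.$$
Put $U=\sum_{k\in T\setminus\{j\}}q(\mathbf v)_kq(\mathbf w)_k$ and
$$u=U+y\,q(\mathbf v)_i\ \ge\ u'=U+y\,q(\mathbf v)_j.$$
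The set $\{g,\pi g\}$ contributes $\psi(t,u)+\psi(t',u')$ to $S(T')$, and $\psi(t,u')+\psi(t',u)$ to $S(T)$. Submodularity gives $S(T')\le S(T)$. Exchanging the pairs one at a time transforms $J$ into $I$. ∎

### Proof of Theorem 3.9

As in the previous proof, we may multiply the entries of $\mathbf x$ by independent uniform signs $\xi_i$. Condition on everything except these signs, and put $\delta_i=x_iw_i-q(\mathbf x)_iq(\mathbf w)_i$. Then
$$\varepsilon^D_q=\sum_i\xi_i\delta_i,\qquad \varepsilon^D_{q\circ s}=\varepsilon^D_s+\sum_{i\in I}\xi_i\delta_i.$$
The last sum is the conditional expectation of $\varepsilon^D_q$ given $(\xi_i)_{i\in I}$. By Jensen's inequality, its $p$-th absolute moment is at most that of $\varepsilon^D_q$. Removing the conditioning and applying Minkowski's inequality proves the bound.

For the failure of $s\circ q$, take $\mathbf x$ uniform on $\{\pm1\}^n$ and use INT$m$, so that $q(\mathbf x)=\mathbf x$. Each root-mean-square dot-product error then equals the corresponding $L_2$ error of $\mathbf w$. The sharpness example of Theorem 3.4 violates the inequality because $\kappa_2>0$. ∎

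### Proof of Theorem 3.10

We label S→Q by $+$ and Q→S by $-$.

**Step 1: Moments of a weight block.** The law of $(\mathbf w,c(\mathbf w))$ is invariant under $\Gamma$ and under permutations of the groups. Hence the matrices $\mathbb E\,\mathbf w\mathbf w^\top$, $\mathbb E\,c(\mathbf w)c(\mathbf w)^\top$ and $\mathbb E\,\mathbf wc(\mathbf w)^\top$ are multiples of the identity. Call the multiples $\nu$, $\tau$ and $\rho_\pm$. All are positive, since rounding never reverses a sign and the block maximum does not round to zero. By Lemma A.1, $\tau$ is the same for both orders, and
$$n(\rho_+-\rho_-)=\mathbb E\sum_{\text{pairs}}y(b-a).$$

With positive probability, all $n$ magnitudes round to the same $y>0$. For INT$m$, take them in a small neighborhood of a positive point of the support. For HBFP$m$, partition $(0,\infty)$ into countably many sets according to $\lceil\log_2t\rceil$ and the rounded value of $t$ at that exponent, and take all magnitudes in one set of positive probability. On this event the magnitudes are almost surely distinct, and $J\ne I$ with positive probability. Therefore
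$$\rho_+>\rho_->0.\tag{7}$$

**Step 2: Monotonicity of activation quantization.** For a block $\mathbf h\ge0$, the value $q(\mathbf h)_1$ is nondecreasing in $h_1$. For INT$m$, the grid is fixed until $h_1$ reaches the largest other entry, and from that point on $q(\mathbf h)_1=h_1$. For HBFP$m$, the grid changes only when $h_1$ crosses a power of two. Since $m\ge2$, that power belongs to both adjacent grids, so the rounded value cannot drop there.

**Step 3: Comparison of the limiting laws.** For a law $P$ on $\mathbb R^2$, let $(Z_i,\hat Z_i)_{i\le n}$ be independent samples, and define
$$A(P)=\mathbb E\,\sigma(Z_1)^2,\qquad B(P)=\mathbb E\,q(\sigma(\hat{\mathbf Z}))_1^2,\qquad C(P)=\mathbb E\,\sigma(Z_1)\,q(\sigma(\hat{\mathbf Z}))_1.$$
Let $P^\pm_1$ be the law of $(z^1_1,\hat z^1_1)$, which does not depend on $d$. Let $P^\pm_{l+1}$ be the centered Gaussian law with covariance matrix
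$$\begin{pmatrix}\nu A(P_l^\pm)&\rho_\pm C(P_l^\pm)\\ \rho_\pm C(P_l^\pm)&\tau B(P_l^\pm)\end{pmatrix}.\tag{8}$$
This matrix is positive semidefinite by Cauchy–Schwarz. We prove the following by induction on $l$.

1. $P_l^+$ and $P_l^-$ have the same marginals.
2. $P_l^+(U\times V)\ge P_l^-(U\times V)$ for all upper half-lines $U,V$.
3. $P_l^+((0,\infty)^2)>0$.

For $l=1$, properties 1 and 2 follow from Theorem 3.8 under (W), with the losses $\pm f(u)$ and $-\mathbf 1_U(t)\mathbf 1_V(u)$. For property 3, choose $i_0$ maximizing $|x_i|$. With positive probability, $w_ix_i\ge0$ for all $i$ and $|w_{i_0}|$ is the largest magnitude in its block. Both outputs are then positive.

Assume the three properties at level $l$. By property 1, the values of $A$ and $B$ agree for the two orders. So does the function
$$\bar\sigma(u)=\mathbb E\,q\big(\sigma(u),\sigma(\hat Z_2),\dots,\sigma(\hat Z_n)\big)_1,$$
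which is nonnegative and, by Step 2, nondecreasing. Independence of the samples gives
$$C(P_l^\pm)=\mathbb E\,\sigma(Z_1)\bar\sigma(\hat Z_1)=\int_0^\infty\!\!\int_0^\infty P_l^\pm\big(\sigma(Z)>\alpha,\ \bar\sigma(\hat Z)>\beta\big)\,d\alpha\,d\beta.$$
Property 2 implies $C(P_l^+)\ge C(P_l^-)\ge0$.

By property 3, all $n$ samples from $P_l^+$ lie in $(0,\infty)^2$ with positive probability. On that event the largest $\hat Z_i$ has a positive quantized value, so exchangeability gives $C(P_l^+)>0$. By Cauchy–Schwarz, $A$ and $B$ are positive too. Together with (7), this gives
$$\rho_+C(P_l^+)>\rho_-C(P_l^-)\ge0.\tag{9}$$

Thus $P_{l+1}^\pm$ have equal positive variances and ordered nonnegative covariances. Slepian's inequality states that, for a centered Gaussian pair with fixed variances, $\mathbb P(Z>\alpha,\hat Z>\beta)$ is nondecreasing in the covariance. It gives property 2. Comparison with covariance zero gives property 3. This completes the induction.

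Let $\gamma_l^\pm$ be the covariance of the two coordinates under $P_l^\pm$. By Step 1, $\gamma_1^\pm=\rho_\pm\langle\mathbf x,q(\mathbf x)\rangle/d_0$, and $\langle\mathbf x,q(\mathbf x)\rangle>0$. Hence (7) and (9) give
$$\gamma_l^+>\gamma_l^-\qquad(1\le l\le L).\tag{10}$$

**Step 4: Convergence.** For independent uniform signs, $\mathbb E(\sum_i\xi_it_i)^4\le3(\sum_it_i^2)^2$. Apply this to the signs of the weights, conditionally on their magnitudes, the masks and the previous layer. Together with (4), induction on $l$ gives
$$\sup_d\ \mathbb E\big[(z_1^l)^4+(\hat z_1^l)^4\big]<\infty.\tag{11}$$

Given the earlier layers, the pairs $(z_j^l,\hat z_j^l)$ are i.i.d. in $j$. We claim that their conditional law converges weakly, in probability, to $P_l^\pm$. This is exact for $l=1$. Assume it for some $l<L$, and put $\mathbf h=\sigma(\mathbf z^l)$ and $\hat{\mathbf h}=q(\sigma(\hat{\mathbf z}^l))$.

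Each of $\|\mathbf h\|_2^2/d$, $\|\hat{\mathbf h}\|_2^2/d$ and $\langle\mathbf h,\hat{\mathbf h}\rangle/d$ is an average of $d/n$ conditionally i.i.d. block terms. These terms have uniformly bounded second moments by (4) and (11). Each average therefore differs from its conditional mean by $O(d^{-1/2})$ in root mean square.

The three conditional means converge in probability to $A(P_l^\pm)$, $B(P_l^\pm)$ and $C(P_l^\pm)$. For $l=1$ they equal these values. For $l\ge2$, the map $\hat{\mathbf z}\mapsto q(\sigma(\hat{\mathbf z}))$ on a block is continuous outside a countable union of hyperplanes. This union is null under the nondegenerate Gaussian law of $\hat{\mathbf Z}$. The induction hypothesis thus gives convergence for truncated block terms, and (11) makes the expected truncation error uniformly small.

Given $(\mathbf h,\hat{\mathbf h})$, the pair $(z_1^{l+1},\hat z_1^{l+1})$ is a sum of independent centered contributions, one from each weight block. By Step 1 and the preceding two paragraphs, its conditional covariance matrix converges in probability to (8). The sum of the conditional fourth moments of the contributions is at most a constant times $d^{-2}\sum_i(h_i^4+\hat h_i^4)$, which tends to zero in probability by (11). Lyapunov's central limit theorem, applied along almost surely convergent subsequences, proves the claim for $l+1$.

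**Step 5: The losses.** By (11), the squared error and the cross-entropy are uniformly integrable, so their expectations converge. Under $P_l^\pm$,
$$\operatorname{MSE}_l=\mathbb EZ^2+\mathbb E\hat Z^2-2\gamma_l^\pm.$$
Property 1 and (10) give the first assertion.

The limiting output logits consist of $d_L$ independent pairs with the Gaussian law $P_L^\pm$. Thus $\mathbb E[\hat{\mathbf Z}\mid\mathbf Z]=\gamma_L^\pm\mathbf Z/\mathbb EZ_1^2$, and
$$\operatorname{CE}=\mathbb E\log\sum_je^{\hat Z_j}-\frac{\gamma_L^\pm}{\mathbb EZ_1^2}\,\mathbb E\langle\operatorname{softmax}(\mathbf Z),\mathbf Z\rangle.$$
Only $\gamma_L^\pm$ depends on the order. Since $d_L\ge2$, the softmax-weighted mean of the $Z_j$ almost surely exceeds their ordinary mean, whose expectation is zero. The last expectation is therefore positive, and (10) gives $\operatorname{CE}(q\circ s)<\operatorname{CE}(s\circ q)$. ∎
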